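\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}

\title{When does the D-trace estimator exist?\\ Sharp thresholds for high-dimensional precision matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$ penalized D-trace estimator of a precision matrix can be computed in very high dimensions. However, when the dimension $p$ exceeds the sample size $n$, it ceases to exist below a data-dependent regularization parameter $\lmin$, which in practice is located by trial. In this paper, we determine $\lmin$ for Gaussian data with $p/n\to\infty$. For sparse and well-conditioned precision matrices, we prove that $\lmin^2\sim(1+\vartheta)\log(p/n)/n$. Here $\vartheta$ is the value of an explicit convex program, and we assume that this value is not dictated by a vanishing fraction of the variables. No irrepresentability condition is needed. For independent variables, we resolve the transition exactly: the solution path starts at the largest absolute sample correlation and ends at the $(1+o(1))np/e$-th largest. We also find the law by which the estimator blows up near this endpoint. The proof compares the dual problem, whose constraints are strongly dependent, with a problem having a Gaussian design.
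\end{abstract}

\section{Introduction}

Sparse precision matrices encode the conditional independence structure of Gaussian data. In genomics, they are routinely estimated from about a hundred samples on many thousands of variables. At this scale, one needs estimators that can be computed cheaply along a whole path of regularization parameters, and one needs to know where that path ends.

Consider $n$ independent observations of $X\sim\mathcal N(0,\Sigma)$ in $\R^p$. Let $\Theta=\Sigma^{-1}$, and let $\widehat\Sigma=(r_{ij})$ be the sample correlation matrix. Since the data are standardized, we assume that $\Sigma_{ii}=1$. Centering the data would only replace $n$ by $n-1$.

The graphical lasso (Friedman et al., 2008) estimates $\Theta$ by penalized likelihood, at the cost of a log determinant. CLIME (Cai et al., 2011) and SCIO (Liu and Luo, 2015) avoid this cost by treating the columns separately. Zhang and Zou (2014) proposed a quadratic loss for the whole symmetric matrix, which is also the Gaussian score matching loss (Lin et al., 2016). Without a definiteness constraint, their estimator $\widehat\Omega$ solves
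\begin{equation}\tag{P}
\min_{\Omega=\Omega^T}\Big\{\tfrac12\tr(\Omega\widehat\Sigma\Omega)-\tr\Omega+\lambda\|\Omega\|_{1,\rm off}\Big\}.
\end{equation}
Li et al.\ (2021) used a dual variable of size $p\times n$ to compute solution paths of (P) with more than $20{,}000$ variables.

When $p>n$, problem (P) is in general unbounded below for small $\lambda$. Yu et al.\ (2019) pointed out this defect of regularized score matching and modified the loss to remove it. Li et al.\ (2021) give a formula for the upper end of the path, which for standardized data is $\lambda_{\max}=\max_{i<j}|r_{ij}|$. They find the lower end $\lmin$ by pretests.

Little seems to be known about $\lmin$. For a prescribed graph and no penalty, existence was studied by Forbes and Lauritzen (2015) and Gross and Sullivant (2018). For (P), consistency theory gives existence once $\lambda$ dominates the largest entry of the gradient at $\Theta$. If $\Sigma=I$, that entry is $\lambda_{\max}$, so no nontrivial part of the path is covered. Sharp results are available for the existence of the logistic maximum likelihood estimator (Cand\`es and Sur, 2020) and for minimum $\ell_1$ norm interpolation (Wang et al., 2022). The latter problem is close to a single column of CLIME. These results rely on a Gaussian design matrix, whereas the dual of (P) has about $p^2/2$ constraints built from only $np$ random numbers.

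The contributions of this paper are the following, where $L=\log(p/n)$.
\begin{enumerate}
\item We identify the limit of $n\lmin^2/L$ through a convex program over skew-symmetric matrices (Theorem \ref{thm:A}). If the diagonal of $\Theta$ is constant and equal to $\theta$, the limit is $1+\theta$, while it is $2\theta$ for CLIME and SCIO. This quantifies a gain from estimating the matrix as a whole.
\item For $\Sigma=I$, we prove that the number of absolute sample correlations exceeding $\lmin$ is $(1+o_P(1))np/e$ (Theorem \ref{thm:B}). If $\mu np$ of them exceed $\lambda$, with $\mu<1/e$, then the average diagonal entry of $\widehat\Omega$ tends to $(1+\chi)/(1-\chi)$, where $\chi e^{-\chi}=\mu$.
\item We show that the nearly active dual constraints behave like a Gaussian design, and we give two procedures that turn approximate certificates of feasibility and infeasibility into exact ones.
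\end{enumerate}

Section \ref{sec:pre} collects preliminary results. Section \ref{sec:A} treats sparse precision matrices, and Section \ref{sec:B} proves the exact threshold. Section \ref{sec:dis} discusses consequences and limitations, and Section \ref{sec:con} concludes.

\medskip\noindent{\bf Notation} Throughout the paper,
\[
n\to\infty,\qquad p/n\to\infty,\qquad \log p=n^{o(1)} .
\]
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{(2)}$ for the spectral norm, and $\|\cdot\|_1$ and $\|\cdot\|_{1,\rm off}$ for the entrywise $\ell_1$ norm with and without the diagonal. The positive and negative parts of $x$ are $x_+$ and $x_-$. The abbreviation w.h.p.\ means with probability tending to one. Constants $c,C>0$ do not depend on $n$ or $p$ and may change from line to line.

\section{Preliminaries}\label{sec:pre}

In this section, we record the dual problem and a Gaussian estimate. We assume that the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$ for a fixed $\kappa$. Let $\bar A\in\R^{p\times n}$ be the data matrix divided by $\sqrt n$, with rows $\bar a_i$. Let $A=\Lambda\bar A$ have the unit rows $a_i=\bar a_i/\|\bar a_i\|$, so that $\widehat\Sigma=AA^T$. W.h.p., $\|\Lambda-I\|_{(2)}=o(1)$ and all $n$ singular values of $A$ are of order $\sqrt{p/n}$. With $\cS(Y)=(YA^T+AY^T)/2$, the dual of (P) is (Li et al., 2021)
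\begin{equation}\tag{D}
\min_{Y\in\R^{p\times n}}\Big\{\tfrac12\|Y\|^2\ \Big|\ \cS(Y)_{ii}=1,\ |\cS(Y)_{ij}|\le\lambda\text{ for }i\ne j\Big\}.
\end{equation}
By quadratic programming duality, (P) has a solution if and only if (D) is feasible. In that case the optimal values are opposite and $Y=\widehat\Omega A$ solves (D). Thus $\lmin$ is the least $\lambda$ for which (D) is feasible.

Since $A^TY$ is symmetric for $Y=\widehat\Omega A$, we have $\|YA^T\|^2\le2\|\cS(Y)\|^2\le2(p+p^2\lambda^2)$. Hence w.h.p.\ the solution of (D) satisfies
\begin{equation}\label{eq:apriori}
\|Y\|^2=O(pL)\quad\text{whenever}\quad\lmin\le\lambda=O(\sqrt{L/n}).
\end{equation}

We also use the inequality of Gordon (1985). Let the matrix $G$, the vectors $g,g'$ and the scalar $g_0$ be independent and standard Gaussian. For continuous $\psi$ and $u,v$ ranging over compact sets,
\[
\E\min_u\max_v\{\ip v{Gu}+g_0\|u\|\|v\|+\psi(u,v)\}\ge\E\min_u\max_v\{\|v\|\ip gu+\|u\|\ip{g'}v+\psi(u,v)\}.
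\]
The inequality is reversed if both minima are replaced by maxima.

\begin{lemma}\label{lem:gordon}
Let $\tau\in\R^p_+$ and $\sigma^2=n^{-1}\sum_j\E(|g_0|-\tau_j)_+^2$. With probability at least $1-3e^{-cn}$,
\begin{align}
\Big|\,\|\bar A^Tz\|-\|\Sigma^{1/2}z\|\,\Big|&\le\Big(\sigma+\frac1{4\sqrt\kappa}\Big)\|z\|+\frac1{\sqrt n}\sum_j\tau_j|z_j|&&\text{for all }z,\label{eq:g1}\\
\big\|(|\bar Ay|-\tau/\sqrt n)_+\big\|&\ge\sigma-2\sqrt\kappa&&\text{for all unit }y.\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
The maximum of $\ip Xz-\sum_j\tau_j|z_j|$ over $\|z\|\le1$ is $\|(|X|-\tau)_+\|$. By the Gaussian Poincar\'e inequality, its mean lies in $[\sigma\sqrt n-\sqrt\kappa,\sigma\sqrt n]$. For \eqref{eq:g1}, apply both comparisons with $u=\Sigma^{1/2}z$ and $\|z\|=\|v\|=1$. For \eqref{eq:g2}, take $u=y$ and $v=\Sigma^{1/2}z$ with $\|z\|\le1$. This gives the three bounds in expectation, with a constant to spare. Each extremum is a $\sqrt{\kappa/n}$-Lipschitz function of standard Gaussian variables, so concentration completes the proof.
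\end{proof}

\section{A variational formula for the smallest regularization parameter}\label{sec:A}

In this section, each row of $\Theta$ has at most $d$ nonzero entries, with $d$ fixed. For a skew-symmetric matrix $K$, define
\[
V_i(K)=\big[(I+K)\Theta(I+K)^T\big]_{ii},\qquad
\vartheta_\delta=\min_K\max_{W\in\mathcal W_\delta}\sum_iW_iV_i(K).
\]
Here $0\le\delta\le1$, and $\mathcal W_\delta$ is the set of probability vectors with $\delta pW_i\le1$ for all $i$. Thus $\vartheta_0$ minimizes the largest $V_i$, and $\vartheta_\delta$ minimizes the average of the $\delta p$ largest. We first show that this program has sparse approximate solutions. We say that a matrix has range $k$ if it vanishes on all pairs at distance greater than $k$ in the graph of $\Theta$.

\begin{lemma}\label{lem:local}
For every $\epsilon>0$, there is $k=k(\epsilon,\kappa)$ with the following properties.
\begin{itemize}
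\item[(i)] Some skew-symmetric $K$ of range $k$ satisfies $\max_iV_i(K)\le\vartheta_0+\epsilon$.
\item[(ii)] For some positive $W\in\mathcal W_\delta$ and some symmetric $\Omega$ of range $k+1$,
\[
\mathcal D(\Omega):=2\tr\Omega-\sum_i(\Omega\Sigma\Omega)_{ii}/W_i\ge\vartheta_\delta-\epsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix a positive probability vector $W$, and let $K_*$ minimize $Q(K)=\sum_iW_iV_i(K)$. The quadratic part of $Q$ lies between $\kappa^{-1}$ and $\kappa$ times $\|K\|_W^2=\sum_{ij}W_iK_{ij}^2$, and $Q(0)\le\kappa$. Gradient descent in this norm, started at zero, therefore converges at a geometric rate depending only on $\kappa$. The norm is diagonal, so the $k$th iterate $K_k$ has range $k$. Part (i) follows from the minimax theorem on the space of skew-symmetric matrices of range $k$. Positive weights suffice because $\inf_KQ$ is concave in $W$.

For (ii), choose $W$ with $Q(K_*)\ge\vartheta_\delta-\epsilon/2$, and put $M_*=(I+K_*)\Theta$. Optimality says that $\Omega_*=\operatorname{diag}(W)M_*$ is symmetric. Every symmetric $\Omega$ satisfies $\tr\Omega=\ip\Omega{M_*\Sigma}$, so completing the square gives
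\[
\mathcal D(\Omega)\ge Q(K_*)-\kappa\sum_{ij}(\Omega-\Omega_*)_{ij}^2/W_i .
\]
For each pair, let $i$ be an index of smaller weight and set $\Omega_{ij}=\Omega_{ji}=W_i[(I+K_k)\Theta]_{ij}$. The last sum is then at most $2\kappa^2\|K_k-K_*\|_W^2$, which is small for large $k$.
\end{proof}

For comparison, let $\lmin^{\rm col}$ be the least $\lambda$ such that, for each coordinate vector $e_i$, some $y$ satisfies $\|Ay-e_i\|_\infty\le\lambda$. This is the existence threshold of CLIME and of SCIO with a common parameter.

\begin{theorem}\label{thm:A}
For every fixed $\delta\in(0,1]$,
\[
1+\vartheta_\delta-o_P(1)\le\frac{n\lmin^2}{L}\le1+\vartheta_0+o_P(1),
\qquad
\frac{n(\lmin^{\rm col})^2}{L}=2\max_i\Theta_{ii}+o_P(1).
\]
\end{theorem}

\begin{proof}
Define $\bar\cS$ as $\cS$, with $\bar A$ in place of $A$. Then $\cS(\Lambda Y)=\Lambda\bar\cS(Y)\Lambda$. We may therefore work with $\bar\cS$ and the diagonal constraints $\bar\cS(Y)_{ii}=\|\bar a_i\|^2$, at the cost of a factor $1+o(1)$ in $\lambda$.

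\emph{The upper bound.} Take $K$ from Lemma \ref{lem:local}(i) and put $M=(I+K)\Theta$. This matrix has bounded entries and bounded range, so $\|M\|_{(2)}\le C$. Let $Y=M\bar A$, with rows $y_i$. Then $Z=\bar\cS(Y)-I$ has mean zero.

W.h.p., for all $i$, the empirical covariance on the span of $X_i$ and $(MX)_i$ is within a factor $1+o(1)$ of the true one. Fix $i$ and condition on such $(\bar a_i,y_i)$. The $i$th row of $Z$ is then Gaussian, with covariance of spectral norm $O(1/n)$. Its mean is a linear function of those covariance errors, with coefficient vectors of bounded norm, so the mean has norm $o(1)$. Its entries have variance at most
\[
\frac{\|y_i\|^2+V_j(K)\|\bar a_i\|^2+2\ip{y_i}{\bar a_i}}{4n}\le\frac{1+\vartheta_0+\epsilon+o(1)}{2n}.
\]
Put $\lambda_1^2=(1+\vartheta_0+2\epsilon)L/n$. The expected squared distance of this row from $[-\lambda_1,\lambda_1]^p$ is at most $o(1)+C(p/n)e^{-(1+c)L}=o(1)$. By Gaussian concentration, the distance is $o(1)$ for all rows w.h.p.

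Let $N$ be obtained by soft thresholding the off-diagonal entries of $Z$ at $\lambda_1$, and set $N_{ii}=\bar\cS(Y)_{ii}-\|\bar a_i\|^2$. This symmetric matrix has rows of norm $o(1)$. Apply \eqref{eq:g1} with $\tau_i=0$ and $\tau_j=2\sqrt L$ for $j\neq i$, so that $\sigma\to0$. For all $i$ and $z$, we obtain
\[
\|z\|\le C\|\bar A^Tz\|+C\sqrt{L/n}\,\sum_{j\ne i}|z_j| .
\]
By comparison of support functions, there is $v_i$ with $\ip{v_i}{\bar a_i}=N_{ii}$ and $\max_j|\ip{v_i}{\bar a_j}-N_{ij}|=o(\sqrt{L/n})$. The rows $y_i-v_i$ are feasible at $(1+o(1))\lambda_1$.

\emph{The lower bound.} Suppose first that $\vartheta_\delta\ge1+2\epsilon$. Put $\beta=(\vartheta_\delta-1-\epsilon)^{1/2}$ and take $W,\Omega$ from Lemma \ref{lem:local}(ii). Write
\[
(\Omega X)_i=c_iX_i+\pi_iU_i,
\]
where $\pi_i\ge0$ and $U_i$ is standard Gaussian and independent of $X_i$. If $\pi_i=0$, we set $U_i=0$. Let $\Delta=\tr\Omega-\sum_ic_i$. Since $c_i^2/W_i\ge2c_i-W_i$, the inequality $\mathcal D(\Omega)\ge1+\beta^2$ gives
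\[
2\Delta\ge\beta^2+\sum_i\pi_i^2/W_i\ge\beta^2+\|\pi\|_1^2\ge2\beta\|\pi\|_1 .
\]
Also $\Delta=\sum_i\pi_i\E[U_i(\Theta X)_i]\le\sqrt\kappa\|\pi\|_1$, so $\|\pi\|_1\ge c$. From $\mathcal D(\Omega)\ge0$ and the Cauchy--Schwarz inequality, $\sum_{ij}\Omega_{ij}^2/W_i\le C$. After rescaling $\Omega$, we therefore have
\begin{equation}\label{eq:pi}
\|\pi\|_1=1,\qquad\|\pi\|^2\le C/p,\qquad\|\Omega\|_1\le C,\qquad\Delta\ge\beta .
\end{equation}
The covariance of $(X,U)$ has bounded spectral norm, since each $U_i$ involves only variables near $i$. If $\vartheta_\delta<1+2\epsilon$, we take instead $\beta=0$, $U=0$, $\Omega=0$ and $\pi_i=1/p$.

Let $u_i$ be the sample vector of $U_i$, scaled like $\bar a_i$. For indices with $\pi_i,\pi_j>0$, put
\[
z_{ij}=\ip{\bar a_i}{\bar a_j}+\tfrac\beta2\big(\ip{u_i}{\bar a_j}+\ip{u_j}{\bar a_i}\big).
\]
Let $s=1+\beta^2/2$ and $\lambda_2^2=2(1-\epsilon)sL/n$, and let $\psi$ be soft thresholding at $\lambda_2$. Set
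\[
q=\Prob(|g_0|\sqrt{s/n}>\lambda_2)=(n/p)^{1-\epsilon+o(1)}.
\]
Call $i,j$ separated if all covariances between $(X_i,U_i)$ and $(X_j,U_j)$ are at most $L^{-2}n^{-1/2}$ in absolute value. Each $i$ is separated from all but $CnL^4$ indices, and by \eqref{eq:pi} these have $\pi$-mass $O(1/L)$. Define $F_{ij}=(2n/q)\pi_i\pi_j\psi(z_{ij})$ on separated pairs and $F_{ij}=0$ elsewhere.

Condition on $(\bar a_i,u_i)$. W.h.p., for all $i$, their Gram matrix is within $n^{-1/2+o(1)}$ of its mean. For separated $j$, the variable $z_{ij}$ is then Gaussian, with mean $O(L^{-2}n^{-1/2})$ and variance $(s+O(n^{-1/2+o(1)}))/n$. Gaussian integration by parts and the Mills ratio give
\[
\Big\|\frac{2n}q\E[\psi(z_{ij})\bar a_j]-2\bar a_i-\beta u_i\Big\|=O(1/L),\qquad
\frac{2n}q\E|\psi(z_{ij})|=(1+o(1))\frac{2s}{\lambda_2}.
\]
By the Poincar\'e inequality, the total variance of $\sum_j\pi_j\psi(z_{ij})\bar a_j$, summed over separated $j$, is at most
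\[
\frac Cn\sum_j\pi_j^2\,\E\big[n\psi(z_{ij})^2+\|\bar a_j\|^2\mathbf 1\{|z_{ij}|>\lambda_2\}\big]\le\frac{Cq}{np}.
\]
The same bound holds for $\sum_j\pi_j|\psi(z_{ij})|$. Since $n/(pq)=O(L^{-2})$, the matrix $F\bar A$ is within $O_P(L^{-1}p^{-1/2})$ of the matrix with rows $\pi_i(2\bar a_i+\beta u_i)$. Moreover, $\|F\|_1=(1+o_P(1))2s/\lambda_2$.

Now let $Y$ be the dual solution at $\lmin$, multiplied by $\Lambda^{-1}$. Pairing $\bar\cS(Y)$ with $\Omega$ and using \eqref{eq:pi} yields $\sum_i\pi_i\ip{u_i}{y_i}=\Delta+o(1)\ge\beta-o(1)$. Pairing it with $F$ and using \eqref{eq:apriori} yields
\[
(1+o(1))\lmin\|F\|_1\ge\ip{F\bar A}Y\ge2+\beta^2-o_P(1)=2s-o_P(1).
\]
Thus $\lmin\ge(1-o_P(1))\lambda_2$, and we let $\epsilon\to0$.

\emph{The column-wise threshold.} The upper bound is proved as above, with $K=0$ and without symmetrization. The variances in row $i$ are then at most $(\Theta_{ii}+o(1))/n$. For the lower bound, let $i$ maximize $\Theta_{ii}$, and suppose that $\|Ay-e_i\|_\infty\le\lambda=o(1)$. Pairing with the $i$th row of $\Theta$ gives $\|y\|^2\ge\Theta_{ii}-o(1)$. Apply \eqref{eq:g2} to the other variables with $\tau_j^2=2(1-\epsilon)L$. Then $\sigma\to\infty$, so $\lambda^2\ge(2-2\epsilon-o(1))\|y\|^2L/n$. This completes the proof.
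\end{proof}

\begin{remark}\label{rem:match}
The two bounds on $\lmin$ agree in the following cases.

(a) We always have $\tr\Theta/p=\vartheta_1\le\vartheta_0\le\max_i\Theta_{ii}$, because $K=0$ is optimal for uniform weights. If the mean and the maximum of the diagonal of $\Theta$ have the same limit $\theta$, as for stationary fields on a torus, then $n\lmin^2/L\to1+\theta$.

(b) Let $\Sigma$ consist of diagonal copies of a fixed $p_0\times p_0$ block. Entries of $K$ between blocks only increase the $V_i$. Hence, for $\delta\le1/p_0$, both $\vartheta_\delta$ and $\vartheta_0$ equal the value $\vartheta_0$ of one block. If the block is connected and its $\Theta_{ii}$ are not all equal, this value is strictly below $\max_i\Theta_{ii}$. Indeed, optimality of $K=0$ would require $\operatorname{diag}(W)\Theta$ to be symmetric for a nonuniform $W$.
\end{remark}

\section{An exact threshold for independent variables}\label{sec:B}

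In this section, $\Sigma=I$, so the $a_i$ are independent and uniform on the unit sphere. Theorem \ref{thm:A} determines the number of correlations above $\lmin$ only up to a factor $(p/n)^{o(1)}$. The next theorem determines it up to a factor $1+o(1)$.

\begin{theorem}\label{thm:B}
Let $\Sigma=I$, and let $\lambda$ satisfy $\binom p2\Prob(|r_{12}|>\lambda)/(np)\to\mu\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $\mu<1/e$, then w.h.p.\ (P) has a solution. Let $\chi\in(0,1)$ solve $\chi e^{-\chi}=\mu$. The optimal value is $-p/2-(\chi+o_P(1))p/L$, and every solution satisfies
\[
\frac1p\tr\widehat\Omega=\frac{1+\chi}{1-\chi}+o_P(1).
\]
\item[(ii)] If $\mu>1/e$, then w.h.p.\ (P) is unbounded below.
\end{itemize}
Consequently,
\[
\frac{\#\{i<j:|r_{ij}|>\lmin\}}{np}=\frac1e+o_P(1),\qquad n\lmin^2=2L-\log(4\pi L)+2+o_P(1).
\]
\end{theorem}

The last display follows from (i) and (ii), the pairwise independence of the $r_{ij}$, and the Mills ratio. We prove (i) and (ii) in the following five subsections.

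\subsection{A rescaled dual problem}

Put $t=\lambda\sqrt n$, so that $t^2\sim2L$, $t=n^{o(1)}$, and $t^Cn/p\to0$ for every $C$. For a pair $e=ij$, define
\[
s_e=\operatorname{sign}r_e,\qquad h_e=n\lambda(|r_e|-\lambda)\ge-t^2,\qquad\omega_e=1+(h_e)_- .
\]
Let $P_i=I-a_ia_i^T$. Write the rows of $Y$ as $a_i+\sqrt2w_i/(n\lambda)$ with $w_i\perp a_i$, and set
\[
(Rw)_{ij}=\frac{s_{ij}}{\sqrt2}\big(\ip{w_i}{a_j}+\ip{w_j}{a_i}\big),\qquad
(R^TF)_i=\frac1{\sqrt2}\sum_{j\ne i}F_{ij}s_{ij}P_ia_j .
\]
For $0\le\delta\le1/4$, let $\cC^\delta_e=[-2t^2-h_e+\delta\omega_e,\,-h_e-\delta\omega_e]$. Then (D) amounts to minimizing $\|w\|$ subject to $(Rw)_e\in\cC_e^0$ for all $e$. If $\hat w$ is the minimizer, the optimal value of (P) is $-p/2-\|\hat w\|^2/(nt^2)$. Every feasible $w$ satisfies
\begin{equation}\label{eq:weak}
\ip Fh\le\|R^TF\|\,\|w\|\qquad\text{for all }F\ge0 .
\end{equation}

The density of $r_e$ is proportional to $(1-r^2)^{(n-3)/2}$. Hence the density of $h_e$, multiplied by $p/(2n)$, converges locally uniformly to $\mu e^{-h}$. This rescaled density is at most $Ce^{2h_--h_+/2}$ everywhere, and at least $ce^{h_-/2}$ on $[-t,0]$. The following events hold w.h.p.
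\begin{itemize}
\item[(T1)] We have $\max_e|r_e|\le r_*:=3\sqrt{\log p/n}$. The matrix $B$ with zero diagonal and entries $r_{ij}^2-1/n$ satisfies $\|B\|_{(2)}\le pn^{-6/5}$.
\item[(T2)] For all $i$, $\sum_j(h_{ij}+1)_+^4\le Cn$.
\item[(T3)] If $\Prob(|h_e|\le b)\le\alpha n/p$ with $\alpha\ge1$, then the rows of $R$ with $|h_e|\le b$ form a matrix of spectral norm at most $C\sqrt\alpha$. For each $b$, the failure probability is at most $Cpe^{-cn}$.
\item[(T4)] Put $G_iz=\sum_{j\ne i}z_jP_ia_j$ and $|z|_i=n^{-1/2}\sum_{j\ne i}\omega_{ij}|z_j|$. For fixed $\delta>0$, all $i$ and all $z\in\R^{p-1}$,
\[
\|z\|\le2\|G_iz\|+C|z|_i,\qquad\|G_iz\|\le C_\delta\|z\|+\tfrac\delta4|z|_i .
\]
\end{itemize}
The first part of (T1) is a union bound. For the second, the identity $\E[B_{12}B_{23}\mid a_1,a_3]=2B_{13}/(n(n+2))$ gives $\E\tr B^4\le C(p^4n^{-6}+p^3n^{-4})$.

For the other events, condition on $a_i$. The $h_{ij}$ are then independent. The $P_ia_j$ are multiples of independent $\mathcal N(0,P_i/(n-1))$ vectors, which are independent of the $h_{ij}$, and w.h.p.\ all the multipliers are $1+o(1)$. Bernstein's inequality, with the terms truncated as in (T1), gives (T2). A binomial tail bound and the usual bound on the norm of a Gaussian matrix give (T3). Finally, (T4) is \eqref{eq:g1} with $\tau_j=a\omega_{ij}$, once for a large and once for a small constant $a$. Here Bernstein's inequality bounds $\sigma$ by a constant that tends to zero as $a\to\infty$.

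We need one more estimate. Fix $k\le4$ unit vectors $a_j$ with Gram matrix $\Gamma$ and $|r_{jl}|\le r_*$, and let $a$ be uniform. The variables $x_j=\sqrt n\ip a{a_j}$ have joint density proportional to $(\det\Gamma)^{-1/2}(1-x^T\Gamma^{-1}x/n)^{(n-k-2)/2}$. On $\|x\|_\infty\le\log p$, its ratio to the product of the marginal densities is therefore
\begin{equation}\label{eq:dens}
1+\sum_{j<l}r_{jl}x_jx_l+O(n^{-1+o(1)}).
\end{equation}
The complementary region has probability smaller than any power of $1/p$.

\subsection{A comparison with a Gaussian design}

Fix $b>1$. Let $\cE=\{e:|h_e|\le b\}$, with indicator $1_e$, and let $\nu$ be the measure $\mu e^{-h}dh$ on $[-b,b]$. A \emph{field} is an array $(f_{ij})_{i\ne j}$ given by a fixed finite formula. The formula starts from arrays $\varphi(h_{ij})$ with $\varphi$ continuous, and uses linear combinations, entrywise products, transposition and the map
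\[
(\mathcal Tf)_{ij}=\sum_{k\ne i,j}1_{ik}\,s_{ij}s_{ik}\ip{P_ia_j}{P_ia_k}f_{ik}.
\]
We regard a symmetric field as a vector indexed by $\cE$ and extended by zero. On $\cE$, the matrix $RR^T$ has diagonal $1-r_e^2=1+o(1)$, and its off-diagonal part is $\mathcal Mf=(\mathcal Tf+(\mathcal Tf)^T)/2$.

The \emph{Gaussian design} is the model in which $R$ has $\lfloor\nu(\R)N\rfloor$ rows, $N\to\infty$ columns and independent $\mathcal N(0,1/N)$ entries. Its rows carry independent marks $h_e$ with law $\nu/\nu(\R)$, and $\mathcal M$ is again the off-diagonal part of $RR^T$.

We expand fields in diagrams, following the idea of the tree expansions of Bayati et al.\ (2015). A \emph{diagram} starts from one edge, called the root. Each step selects an edge $ij$ with an order of its endpoints, adds a new vertex $k$ and the edge $ik$, and carries the weight $r_{jk}$ or $1/n$. A \emph{pattern} is obtained from a diagram by identifying some vertices and merging parallel edges. The endpoints of the root, and the three vertices of each step, must stay distinct.

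\begin{lemma}\label{lem:diag}
Fix a pattern with $V$ vertices, and place independent uniform vectors on them. Let $\Pi$ be the product of its weights and a fixed monomial in the variables $\sqrt nr_e$, where $e$ ranges over its edges. For any set $D$ of its edges and any functions with $|\varphi_e|\le1$,
\[
\Big|\E\Big[\Pi\prod_{e\in D}1_e\varphi_e(r_e)\Big]\Big|\le Ct^Cn^{2-V}(n/p)^{|D|}.
\]
\end{lemma}

\begin{proof}
Suppose first that $D$ is empty. By homogeneity, replacing the uniform vectors by $\mathcal N(0,I/n)$ vectors changes $\E\Pi$ by a factor $1+o(1)$. By Wick's formula, the expectation is then nonnegative for every pattern of the diagram.

Take $n$ such vectors, and let $\Gamma$ be their Gram matrix with the diagonal erased. Fix the labels of the root and sum $\Pi$ over all admissible labels in $\{1,\dots,n\}$ of the other vertices of the diagram. The result is an entry of a matrix built from $\sqrt n\Gamma$ and $\mathbf 1\mathbf 1^T-I$. The operations are entrywise products, transposition, and multiplication by $\Gamma$ or $(\mathbf 1\mathbf 1^T-I)/n$ followed by erasing the diagonal.

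We claim that the entries of every such matrix $Z$ have bounded moments of all orders. Entrywise products preserve this property by H\"older's inequality. For matrix products, $\E\|Z\Gamma\|^2\le\E[\|\Gamma\|_{(2)}^2\|Z\|^2]\le Cn^2$, and likewise for the other factor. Exchangeability then bounds the second moment of each off-diagonal entry, and Gaussian hypercontractivity bounds the higher moments. This proves the claim. Our pattern occurs $(1+o(1))n^{V-2}$ times in the sum, and all terms have nonnegative means. Hence $0\le\E\Pi\le Cn^{2-V}$.

For general $D$, let $x$ be the symmetric matrix with zero diagonal and entries $\sqrt nr_{uv}$. Its density is proportional to $\det(I+x/\sqrt n)^{(n-V-1)/2}$. On the cube $\|x\|_\infty\le n^{1/10}$, Taylor expansion writes this density as the standard Gaussian density times $Q_n(x)+O(n^{-V})$. Here $Q_n$ is a polynomial of bounded degree with bounded coefficients. The complement of the cube contributes $O(\exp(-n^{1/6}))$, which is smaller than any power of $1/p$.

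Integrate $\Pi Q_n$ over the Gaussian coordinates outside $D$. This gives a polynomial $\widetilde Q_n$ of bounded degree in $(x_e)_{e\in D}$. By the first part, its Gaussian integral against each fixed monomial is $O(n^{2-V})$. Hence all its coefficients are $O(n^{2-V})$. On the support of $\prod_{e\in D}1_e$ we have $|x_e|\le2t$, and this support has Gaussian measure $O((n/p)^{|D|})$. The bound follows.
\end{proof}

\begin{proposition}\label{prop:transfer}
For every field $f$, the average $(2n)^{-1}\sum_j1_{ij}f_{ij}$ converges in $L^2$ to a constant. Hence $(np)^{-1}\sum_{e\in\cE}f_e$ has the same limit when $f$ is symmetric. If $f$ is built from arrays $\varphi(h)$ by linear combinations, products and $\mathcal M$, the constant is the limit of $N^{-1}\E\sum_ef_e$ in the Gaussian design.
\end{proposition}

\begin{proof}
Expand the average using $\ip{P_ia_j}{P_ia_k}=r_{jk}-n^{-1}(\sqrt nr_{ij})(\sqrt nr_{ik})$, and group the terms by pattern. The square of the average has the same form, since a second root $ij'$ with $j'\ne j$ is a step of weight $1/n$. The terms with $j'=j$ carry an extra factor $1/n$. By Lemma \ref{lem:diag}, a pattern with $V$ vertices and edge set $D$ contributes at most
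\begin{equation}\label{eq:count}
n^{-1}p^{V-1}\cdot Ct^Cn^{2-V}(n/p)^{|D|}=Ct^C(n/p)^{|D|-V+1}
\end{equation}
to the expectation. As $D$ is connected, this tends to zero unless $D$ is a tree.

Consider the following random tree $\mathbb T$. Its root $i$ carries a uniform vector. Each vertex $j$ has a Poisson number of children with mean $p\,\Prob(e\in\cE)$. Their vectors are independent, with the law of $a_k$ given $a_j$ and $1_{jk}=1$. The expected statistic on $\mathbb T$ is exactly the sum of the tree terms, with $p^{V-1}$ in place of a falling factorial. It thus differs from ours by $o(1)$.

On $\mathbb T$, let $g_{j,e}$ be the unit vector along $s_eP_ja_k$, for $e=jk$. Grow the tree one leaf at a time. This shows that the Gram matrices of $(g_{j,e})_{e\ni j}$ at different vertices are independent of each other and of the marks. Each of them is the Gram matrix of independent uniform vectors in $\R^{n-1}$. Up to factors $1+o(1)$ in each term, we may therefore give $R$ independent $\mathcal N(0,1/N)$ entries, with $N=2(n-1)$. The rows are the edges and the columns are the pairs (vertex, coordinate). Each row meets $N$ columns, and each column meets rows with mark intensity $(1+o(1))N\nu$.

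Now expand the inner products in coordinates. A monomial with $m$ steps becomes a sum over maps of a bipartite tree with $2m$ links into the row--column incidence graph. A nonzero expectation requires each link of the image to be covered at least twice. The image then has at most $m+1$ nodes. Each node gives a factor of order $N$, while the entries and the normalization give $N^{-m-1}$. So all terms are bounded, and only doubly covered trees survive. Their weights depend only on the two incidence counts above, which are the same in the Gaussian design.

In the second moment, overlapping images of the two copies lose a factor $N$, and disjoint images factorize in the limit. This completes the proof.
\end{proof}

The next lemma controls the constraints outside $\cE$.

\begin{lemma}\label{lem:far}
Let $f$ be a symmetric field and $w=R^Tf$. Put $\zeta_{ij}=(|\ip{w_i}{a_j}|-|h_{ij}|/4)_+$ if $\|w_i\|^2\le3n$ and $ij\notin\cE$, and $\zeta_{ij}=0$ otherwise. Then $(np)^{-1}\sum_{i\ne j}\zeta_{ij}^2\le\xi+o_P(1)$, where $\xi\ge0$ and $\E\xi\le\epsilon_b$. The constant $\epsilon_b$ does not depend on $f$ and tends to zero as $b\to\infty$.
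\end{lemma}

\begin{proof}
In the expansion of $w_i$, let $w_i^j$ collect the terms that do not involve the index $j$. Let $d_{ij}$ collect those that involve $j$ but contain no factor $1_{ij}$. Then $w_i^j$ is independent of $a_j$, and $w_i=w_i^j+d_{ij}$ when $ij\notin\cE$. We claim that
\begin{equation}\label{eq:dij}
\E\sum_j\|d_{ij}\|^2\le Cnt^C,\qquad\E\sum_j\ip{d_{ij}}{a_j}^2=o(n).
\end{equation}
The first sum consists of the patterns of $\|w_i\|^2$ with bounded multiplicities. So \eqref{eq:count} bounds it, both in our model and on $\mathbb T$. The second consists of patterns whose root $ij$ is not in $D$, while $D$ still connects all vertices. By \eqref{eq:count}, it suffices to bound this sum on $\mathbb T$, where $j$ has bounded depth and is not a child of $i$.

Let $l$ be the child of $i$ above $j$. Apply to all strict descendants of $l$ a uniformly random rotation fixing $a_i$ and $a_l$. This preserves the law of $\mathbb T$ and all inner products between vertices at distance at most two. It therefore preserves $d_{ij}$. Averaging over the rotation bounds $\ip{d_{ij}}{a_j}^2$ by $\|d_{ij}\|^2(\|a_j'\|^2+1/(n-2))$, where $a_j'$ is the projection of $a_j$ on the span of $a_i$ and $a_l$. Except with probability $O(e^{-c\sqrt n})$, all such $j$ have $\|a_j'\|\le n^{-1/4}$. This proves \eqref{eq:dij}.

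Let $\bar w_i^j$ be the projection of $w_i^j$ on the ball of radius $\sqrt{3n}$. By independence, w.h.p.\ $|\ip{w_i^j}{a_j}|\le n^{-1/4}\|w_i^j\|$ for all $i,j$. If $\|w_i\|^2\le3n$ and $ij\notin\cE$, then $\|w_i^j-\bar w_i^j\|\le\|d_{ij}\|$, so
\[
\zeta_{ij}\le(|\ip{\bar w_i^j}{a_j}|-|h_{ij}|/4)_++n^{-1/4}\|d_{ij}\|+|\ip{d_{ij}}{a_j}| .
\]
The last two terms are negligible by \eqref{eq:dij}. Since $\bar w_i^j\perp a_i$, the first has conditional second moment at most $Ce^{-ch_{ij}^2}$ given $h_{ij}$. The density bound for $h_{ij}$ completes the proof.
\end{proof}

\subsection{An approximate message passing construction}

With a Gaussian design, our problem is a perceptron problem of the type studied by Gardner (1988). We solve it by an iteration to which Proposition \ref{prop:transfer} applies.

\begin{proposition}\label{prop:amp}
Let $\epsilon>0$.
\begin{itemize}
\item[(i)] Let $\mu<1/e$. For all small $\delta>0$ and all large $b$, there is a symmetric field $f$ such that $w=R^Tf$ satisfies w.h.p.
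\[
\sum_{e\in\cE}\dist((Rw)_e,\cC_e^\delta)^2\le\epsilon np,\qquad\|w\|^2\le(2\chi+o_\delta(1))np,
\]
where $o_\delta(1)\to0$ as $\delta\to0$.
\item[(ii)] Let $\mu<1/e$. W.h.p.\ some $F\ge0$ has $\ip Fh\ge(2\chi(1-\chi)-\epsilon)np$ and $\|R^TF\|\le((1-\chi)\sqrt{2\chi}+\epsilon)\sqrt{np}$.
\item[(iii)] Let $\mu>1/e$. W.h.p.\ some $F\ge0$ has $\ip Fh\ge c_0np$ and $\|R^TF\|\le\epsilon\sqrt{np}$, where $c_0>0$ depends only on $\mu$.
\end{itemize}
\end{proposition}

\begin{proof}
If $\mu>1/e$, define $\chi>1$ by $\chi e^{-1/\chi}=\mu$. In both cases, put $\gamma=\min(1,1/\chi)$ and $v=2\gamma^2\chi$. Let $\phi(h,z)=(h+\delta(1+h_-)+z)_+$ and
\[
\Psi(u)=\int\E\phi(h,\sqrt ug_0)^2\,d\nu,\qquad\text{so that}\qquad\Psi'(u)=\int\Prob(\phi(h,\sqrt ug_0)>0)\,d\nu .
\]
As $\delta\to0$ and $b\to\infty$, these functions converge locally uniformly to $2\mu e^{u/2}$ and $\mu e^{u/2}$. In the limit, $v$ is the smallest fixed point of $\gamma^2\Psi$, and the slope there is $\gamma^2\chi<1$. So for small $\delta$ and large $b$, the smallest fixed point $v'$ is close to $v$, and $\chi'=\Psi'(v')$ is close to $\chi$.

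In the Gaussian design, start from $z^0=0$ and $w^{-1}=0$, and iterate
\begin{equation}\label{eq:amp}
f^l=\phi_l(h,z^l),\qquad w^l=\gamma(\chi_lw^{l-1}-R^Tf^l),\qquad z^{l+1}=Rw^l+\gamma f^l,
\end{equation}
where $\chi_l=\int\E\,\partial_z\phi_l(h,Z_l)\,d\nu$. For Lipschitz $\phi_l$, Lemma 1 of Bayati and Montanari (2011) gives the following state evolution. The empirical law of $(h,z^1,\dots,z^k)$ converges, with second moments, to that of $h$ and an independent centered Gaussian vector $(Z_1,\dots,Z_k)$. With $Z_0=0$,
\[
\E Z_{l+1}Z_{m+1}=\lim N^{-1}\ip{w^l}{w^m}=\gamma^2\int\E[\phi_l(h,Z_l)\phi_m(h,Z_m)]\,d\nu .
\]
The same holds, with all moments, for polynomials $\phi_l$. This follows by truncation, since $\|R\|_{(2)}$ is bounded and the count in Proposition \ref{prop:transfer} bounds all empirical moments.

Take first $\phi_l=\phi$, so that $\E Z_l^2\uparrow v'$. For centered jointly Gaussian $Z,Z'$ of equal variance, the Hermite expansion gives
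\[
\E(\phi(h,Z)-\phi(h,Z'))^2\le\E(Z-Z')^2\,\E(\partial_z\phi(h,Z))^2 .
\]
Hence $d_l=\E(Z_{l+1}-Z_l)^2$ satisfies $d_l\le\gamma^2\chi'd_{l-1}+o(1)$ as $l\to\infty$, and $d_l\to0$. This is the type of argument used by Bolthausen (2014). Fix a large $k$, and replace $\phi_0,\dots,\phi_k$ successively by polynomials close to $\phi$ in $L^2$. The covariances, and the coefficients $\chi_l=\int\E[Z_l\phi_l]\,d\nu/\E Z_l^2$ for $l\ge1$, change arbitrarily little.

Now run \eqref{eq:amp} on $\cE$ in our model. Each $w^l$ is $R^T$ applied to a linear combination of $f^0,\dots,f^l$. In the update of $z^{l+1}$ we use $I+\mathcal M$ for $RR^T$, which causes a negligible error. Then all $f^l$ and $z^l$ are fields. By Proposition \ref{prop:transfer} and the method of moments, they obey the same state evolution, with $np$ in place of $N$.

Put $w=w^k$ and $F=\phi(h,z^k)\ge0$. By \eqref{eq:amp} and (T3), w.h.p.\ both
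\[
\|Rw-(z^k-\gamma F)\|\quad\text{and}\quad\|(1-\gamma\chi')w+\gamma R^TF\|
\]
are at most an arbitrarily small multiple of $\sqrt{np}$, and $\|w\|^2/(np)$ is arbitrarily close to $v'$.

If $\gamma=1$, then $z^k-F=\min(z^k,-h-\delta\omega)$. This proves (i), because the lower endpoints of the $\cC_e^\delta$ tend to $-\infty$. For (ii) and (iii), take $\delta=0$. Then $\ip Fh=\|F\|^2-\ip F{z^k}$ is close to $(2-v)\chi np$, and $\|R^TF\|$ is close to $(1/\gamma-\chi)\sqrt{vnp}$. For $\mu<1/e$, these are the values in (ii). For $\mu>1/e$, they are $2(\chi-1)np$ and $0$.
\end{proof}

\subsection{From approximate to exact feasibility}

A small total violation might be concentrated on a few variables. The next lemma shows that few variables have few critical constraints among themselves.

\begin{lemma}\label{lem:sparse}
For each $\eta>0$, there is $\epsilon_1>0$ such that w.h.p.\ every subgraph of $\{e:h_e>-1\}$ on at most $\epsilon_1p$ vertices has a vertex of degree less than $2\eta n$.
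\end{lemma}

\begin{proof}
Suppose a subgraph on $m$ vertices has minimum degree at least $2\eta n$. A maximum cut splits it into parts $I$ and $J$, with $|J|\ge m/2$, such that each $j\in J$ has at least $\eta n$ neighbors in $I$. Condition on the vectors in $I$, which we may assume to have inner products at most $r_*$ in absolute value. By \eqref{eq:dens}, any four of them are all neighbors of $j$ with probability at most $C(n/p)^4$. Counting quadruples, $j$ has $\eta n$ neighbors in $I$ with probability at most $(Cm/p)^4$, independently over $j$. The sum of $\binom pm2^m(Cm/p)^{2m}$ over $2\eta n\le m\le\epsilon_1p$ tends to zero if $\epsilon_1$ is small.
\end{proof}

\begin{proposition}\label{prop:repair}
For each $\delta\in(0,1/4]$, there is $\epsilon>0$ such that the following holds w.h.p. If $\max_i\|w_i\|^2\le3n$ and $\sum_e\dist((Rw)_e,\cC_e^\delta)^2\le\epsilon np$, then some feasible $w'$ satisfies $\|w'-w\|\le\delta\sqrt{np}$.
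\end{proposition}

\begin{proof}
Let $S(F)$ be the support function of the box $\prod_e\cC_e^0$. By separation, it suffices to find, for each $F$, a point $w'$ in the stated ball with $\ip F{Rw'}\le S(F)$. Write $|F|_\omega=\sum_e\omega_e|F_e|$. For every $u$,
\begin{equation}\label{eq:margin}
\ip F{Ru}\le S(F)-\delta|F|_\omega+\sum_e|F_e|\dist((Ru)_e,\cC_e^\delta).
\end{equation}

Fix a small $\eta>0$ depending on $\delta$. Remove vertices of low degree one at a time using Lemma \ref{lem:sparse}, and apply (T2) with the Cauchy--Schwarz inequality. This gives $\epsilon_1\le\delta^2/12$ with the following property. The pairs within any set of at most $\epsilon_1p$ vertices can be assigned to their endpoints so that $\sum(h_e+1)_+^2\le\eta^2n$ at each vertex.

Put $\rho_i=(\sum_jF_{ij}^2)^{1/2}$. Let $\rho_{(m)}$ be the $m$th largest of these numbers, and let $I_m$ index the $m$ largest. With sums over powers of two,
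\[
\sum_m\sqrt m\,\|\rho_{I_m^c}\|\le\sum_m\sum_{m'\ge m}\sqrt{mm'}\rho_{(m')}\le C\|\rho\|_1 .
\]
Hence some $I=I_m$ with $\epsilon p\le m\le\epsilon_1p$ satisfies $\sqrt m\|\rho_{I^c}\|\le C\|\rho\|_1/\log(\epsilon_1/\epsilon)$.

Let $u$ be $w$ with the rows in $I$ set to zero. For pairs inside $I$, the distance in \eqref{eq:margin} is at most $(h_e+1)_+$. For $i\in I$, the second bound in (T4) gives $\sum_j(|\ip{w_i}{a_j}|-\delta\omega_{ij}/2)_+^2\le C_\delta n$. The entries of $F$ on pairs not inside $I$ have norm at most $\|\rho_{I^c}\|$. So, if $\epsilon$ is small enough, the last sum in \eqref{eq:margin} is at most
\[
\tfrac\delta2|F|_\omega+\eta\sqrt n\|\rho\|_1+C_\delta\sqrt{nm}\|\rho_{I^c}\|\le\tfrac\delta2|F|_\omega+2\eta\sqrt n\|\rho\|_1 .
\]
The first bound in (T4) gives $\sqrt n\|\rho\|_1\le3\sqrt n\sum_i\|(R^TF)_i\|+C|F|_\omega$. For small $\eta$, we conclude that
\[
\ip F{Ru}\le S(F)+6\eta\sqrt n\sum_i\|(R^TF)_i\| .
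\]
Move each $u_i$ by $6\eta\sqrt n$ in the direction of $-(R^TF)_i$. The resulting $w'$ satisfies $\ip F{Rw'}\le S(F)$ and $\|w'-w\|\le(\sqrt{3\epsilon_1}+6\eta)\sqrt{np}\le\delta\sqrt{np}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(i)]
Fix a small $\delta$, and take $w$ from Proposition \ref{prop:amp}(i). We have
\[
\|w_i\|^2=\tfrac12\sum_j1_{ij}f_{ij}\big((1-r_{ij}^2)f_{ij}+(\mathcal Tf)_{ij}\big).
\]
By Proposition \ref{prop:transfer}, $\|w_i\|^2/n$ converges in $L^2$ to a constant less than $3$. Set to zero the rows with $\|w_i\|^2>3n$. This changes $w$ by $o_P(\sqrt{np})$, and by (T3) the same is true of $Rw$ on $\cE$.

If $h_{ij}<-b$, then $\cC_{ij}^\delta$ contains $[-|h_{ij}|/2,|h_{ij}|/2]$, so the violation is at most $\zeta_{ij}+\zeta_{ji}$. If $h_{ij}>b$, it is at most $2h_{ij}+\zeta_{ij}+\zeta_{ji}$. By Lemma \ref{lem:far} and Markov's inequality, the hypothesis of Proposition \ref{prop:repair} holds with probability arbitrarily close to one when $b$ is large. Hence (D) is feasible w.h.p. Letting $\delta\to0$ gives $\|\hat w\|^2\le(2\chi+o_P(1))np$. Proposition \ref{prop:amp}(ii) and \eqref{eq:weak} give the reverse inequality. This determines the optimal value.

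The optimal value is concave in $\lambda$, with supergradient $\|\widehat\Omega\|_{1,\rm off}$. Adding $x/(n\lambda)$ to $\lambda$ replaces $\mu$ by $\mu e^{-x}$, and $\mu\,d\chi/d\mu=\chi/(1-\chi)$. Difference quotients in $x$ therefore give $\lambda\|\widehat\Omega\|_{1,\rm off}/p\to2\chi/(1-\chi)$ in probability. Optimality under rescaling of $\widehat\Omega$ gives $\tr\widehat\Omega=\|\widehat\Omega A\|^2+\lambda\|\widehat\Omega\|_{1,\rm off}$. Since $\|\widehat\Omega A\|^2=(1+o_P(1))p$, the proof is complete.
\end{proof}

\subsection{From approximate to exact infeasibility}

By \eqref{eq:apriori}, a solution of (D) has $\|\hat w\|\le Ct^2\sqrt{np}$. To contradict \eqref{eq:weak}, we must reduce the residual in Proposition \ref{prop:amp}(iii) from $\epsilon\sqrt{np}$ to $o(t^{-2}\sqrt{np})$. We do so by passing it to small batches of unused variables.

For $\rho=\sqrt2R^TF$, put $H(\rho)=\sum_ja_j\rho_j^T$. This matrix is symmetric and has trace zero. The linear map $H$ has norm at most $C\sqrt{p/n}$.

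\begin{lemma}\label{lem:fresh}
Let $F$ be supported on pairs within a set $J$ and depend only on $(a_j)_{j\in J}$. Put $\rho=\sqrt2R^TF$ and $H=H(\rho)$. Let $I$ be a disjoint set of $m=\theta p$ indices, and suppose that $\eta,\theta\in[1/t,1]$. Assume that (T1) and $\|A\|_{(2)}^2\le Cp/n$ hold for the rows in $J$, and condition on these rows. Outside an event of probability $\eta$ and the failure of (T3) for one value of $b$, there is $F'\ge0$ on $I\times J$ such that:
\begin{itemize}
\item[(a)] $\ip{F'}h\ge-C(\eta\theta)^{-7}\sqrt{np}\,\|\rho\|$;
\item[(b)] $\sqrt2R^TF'$ is within $\eta\|\rho\|$ of the array equal to $-\rho_j$ on $J$ and to $-(n/m)Ha_i$ on $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\alpha=C_1(\eta\theta)^{-6}$ with $C_1$ large, and put $M=\alpha^{1/4}$ and $q=\alpha n/p$. Choose $b\le C\log\alpha$ with $\Prob(|h_e|\le b)=q$, and let $1_{ij}$ refer to this $b$. Define
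\[
F''_{ij}=\frac n{mq}1_{ij}\big(c_j-s_{ij}\ip{\rho_j}{a_i}\big),\qquad c_j=M\|\rho_j\|/\sqrt n,\qquad F'=F''_+ .
\]
Then $\E\|F'\|_1\le2M\sqrt{np}\|\rho\|$, which gives (a) by Markov's inequality. Also $\E\|F''_-\|^2\le Ce^{-cM^2}\|\rho\|^2/(\theta\alpha)$. By (T3), it suffices to prove (b) for $F''$ with mean squared error at most $CM^2\|\rho\|^2/(\theta\alpha)$.

Row $j\in J$ of $\sqrt2R^TF''$ is a sum of $m$ independent terms. Its mean is $-(1+O(\lambda^2))\rho_j$, and its total variance is at most $CM^2\|\rho_j\|^2/(\theta\alpha)$, as required.

Row $i\in I$ equals $-(n/m)P_iHa_i+(n/(mq))(\Xi_0-P_i\Xi_1)$, where
\[
\Xi_0=\sum_jc_j1_{ij}s_{ij}P_ia_j,\qquad\Xi_1=\sum_j(1_{ij}-q)\ip{\rho_j}{a_i}a_j .
\]
Since $\E\ip{a_i}{Ha_i}^2\le2\|H\|^2/n^2$, dropping the projection from the first term costs at most $C\|\rho\|^2/(\theta n)$ in total. It remains to show that
\begin{equation}\label{eq:Xi}
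\E\|\Xi_0\|^2\le2q\sum_jc_j^2,\qquad\E\|\Xi_1\|^2\le2q\|\rho\|^2/n .
\end{equation}
In each sum, the diagonal terms contribute at most $1/2+o(1)$ times the stated bound.

For $j\ne l$, \eqref{eq:dens} shows that the coefficient of $c_jc_l$ in $\E\|\Xi_0\|^2$ is
\[
\E[1_{ij}1_{il}s_{ij}s_{il}(r_{jl}-r_{ij}r_{il})]=q^2\bar t^{\,2}(r_{jl}^2-1/n)+O(q^2n^{-3/2+o(1)}),
\]
where $\bar t=\E[\sqrt n|r_e|\mid1_e=1]\le2t$. By (T1), these terms add up to at most $\alpha n^{-1/5+o(1)}q\sum_jc_j^2$.

For $\Xi_1$, condition on the projection $a'=\xi_ja_j+\xi_la_l$ of $a_i$ on the span of $a_j$ and $a_l$. The conditional mean of $\ip{\rho_j}{a_i}\ip{\rho_l}{a_i}$ is
\[
\xi_j\xi_l\ip{\rho_j}{a_l}\ip{\rho_l}{a_j}+\frac{1-\|a'\|^2}{n-2}\ip{\rho_j^\perp}{\rho_l^\perp},
\]
where $\perp$ denotes the component orthogonal to that span. The indicators are even functions, so \eqref{eq:dens} gives $\E(1_{ij}-q)(1_{il}-q)=O(q^2n^{-1+o(1)})$. Thus the $(j,l)$ term of $\E\|\Xi_1\|^2$ is at most
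\[
r_*q^2n^{-1+o(1)}\big(|\ip{\rho_j}{a_l}\ip{\rho_l}{a_j}|+\|\rho_j\|\|\rho_l\|/n\big).
\]
The quantities in parentheses sum to at most $C(p/n)\|\rho\|^2$, so these terms add up to at most $\alpha n^{-1/2+o(1)}q\|\rho\|^2/n$. Since $\alpha=n^{o(1)}$, \eqref{eq:Xi} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(ii)]
Choose $\theta_0>0$ with $(1-\theta_0)\mu>1/e$. Apply Proposition \ref{prop:amp}(iii) to the first $(1-\theta_0)p$ variables. After adjusting $c_0$, we obtain $F\ge0$ with $\ip Fh\ge c_0np$ and $\|\rho\|\le\epsilon\sqrt{np}$. From the remaining variables, reserve two batches of size $m=\theta p$ for each round $k\le5\log t$, where $\theta=\theta_0/(4k^2)$. Rounding these sizes has no effect. In round $k$, we use $\eta=\eta_0/k^2$ with a small constant $\eta_0$.

Apply Lemma \ref{lem:fresh} to the first batch $I$, and add $F'/2$ to $F$. The new residual $\rho'$ satisfies $\|\rho'\|\le C\theta^{-1/2}\|\rho\|$. Since $H(\rho)$ is symmetric, the factor $1/2$ makes the two contributions to $H(\rho')$ nearly cancel:
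\[
\|H(\rho')\|\le\frac12\Big\|\Big(I_n-\frac nm\sum_{i\in I}a_ia_i^T\Big)H(\rho)\Big\|+C\eta\sqrt{\frac pn}\|\rho\|
\le C\Big(\eta+\sqrt{\frac nm}\Big)\sqrt{\frac pn}\|\rho\| .
\]
Here $I_n$ is the identity, and we used the standard bound for a sample covariance matrix, which fails with probability $O(e^{-cn})$. Now apply the lemma to the second batch and add all of $F'$. The residual becomes $\rho''$, with
\[
\|\rho''\|\le\eta\|\rho'\|+C\sqrt{n/m}\,\|H(\rho')\|\le C\theta^{-1/2}(\eta+\sqrt{n/m})\|\rho\|\le\|\rho\|/2,
\]
provided that $\eta_0$ is small and $n$ is large.

All rounds succeed with probability at least $1-4\eta_0-o(1)$. Together they decrease $\ip Fh$ by at most $C_{\eta_0}\epsilon np\sum_kk^{29}2^{-k}$, which is less than $c_0np/2$ for small $\epsilon$. The final $F\ge0$ thus has $\ip Fh\ge c_0np/2$ and $\|R^TF\|\le t^{-3}\sqrt{np}$. If (D) were feasible, \eqref{eq:apriori} and \eqref{eq:weak} would give $c_0/2\le C/t$, which is false for large $n$. Letting $\eta_0\to0$ completes the proof.
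\end{proof}

\section{Some further discussions}\label{sec:dis}

For independent variables, both ends of the path can be read from the sorted list of absolute sample correlations. The upper end is its first element, and the lower end has rank $(1+o_P(1))np/e$. The estimator deteriorates before it disappears. For fixed $\mu<1/e$, Theorem \ref{thm:B} gives
\[
\|\widehat\Omega-I\|_{(2)}\ge\frac{2\chi}{1-\chi}-o_P(1),
\]
and $2\chi/(1-\chi)$ grows like $(1/e-\mu)^{-1/2}$ near the threshold.

Theorem \ref{thm:A} shows how dependence raises the threshold. The number $\Theta_{ii}$ is the variance inflation factor of variable $i$, and the column-wise estimators are governed by the worst such factor. Symmetry helps in two ways. It averages the noise in positions $(i,j)$ and $(j,i)$, which turns $2\theta$ into $1+\theta$. It also frees the skew-symmetric matrix $K$, through which a variable passes part of its inflation to its neighbors. This agrees qualitatively with the prostate data experiment of Li et al.\ (2021), in which the column-wise solver breaks down well before the symmetric one.

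Three questions remain open. When a vanishing fraction of the variables determines $\vartheta_0$, the two bounds of Theorem \ref{thm:A} differ, and we have not identified the constant. The $1/e$ law is proved only for independent variables. Finally, we have not treated ill-conditioned covariance matrices.

\section{Conclusions}\label{sec:con}

In this paper, we have located the end of the solution path of the $\ell_1$ penalized D-trace estimator when $p\gg n$. Its leading order is given by a convex program in the population precision matrix, and it never exceeds that of the column-wise estimators. For independent variables, the path ends when $np/e$ sample correlations exceed the regularization parameter. The optimal value and the trace near that point are governed by the equation $\chi e^{-\chi}=\mu$. It would be interesting to obtain such thresholds for other penalized quadratic losses, such as those used in discriminant and canonical correlation analysis.

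\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, 57:764--785, 2011.

M. Bayati, M. Lelarge, and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Annals of Applied Probability}, 25:753--822, 2015.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325:333--366, 2014.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106:594--607, 2011.

E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics}, 48:27--42, 2020.

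P. G. M. Forbes and S. Lauritzen. Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra and its Applications}, 473:261--283, 2015.

J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9:432--441, 2008.

E. Gardner. The space of interactions in neural network models. \emph{Journal of Physics A}, 21:257--270, 1988.

Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics}, 50:265--289, 1985.

E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli}, 24:386--407, 2018.

Q. Li, B. Jiang, and D. Sun. MARS: A second-order reduction algorithm for high-dimensional sparse precision matrices estimation. arXiv:2106.13508, 2021.

L. Lin, M. Drton, and A. Shojaie. Estimation of high-dimensional graphical models using regularized score matching. \emph{Electronic Journal of Statistics}, 10:806--854, 2016.

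W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. \emph{Journal of Multivariate Analysis}, 135:153--162, 2015.

G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In \emph{International Conference on Artificial Intelligence and Statistics}, 2022.

S. Yu, M. Drton, and A. Shojaie. Generalized score matching for non-negative data. \emph{Journal of Machine Learning Research}, 20(76):1--70, 2019.

T. Zhang and H. Zou. Sparse precision matrix estimation via lasso penalized D-trace loss. \emph{Biometrika}, 101:103--120, 2014.
\par}

\end{document}
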